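\documentclass[a4paper]{article}

\usepackage[margin=35mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A short proof of the existence of personal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carassus and R\'asonyi proved that personal equilibria, and preferred ones, exist in a multistep
market with bounded price increments and uniform absence of arbitrage, for suitable concave
preferences that are bounded from above. We derive their theorem from two short lemmas and
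Schauder's theorem, without dynamic programming. Neither H\"older continuity of the price
increments nor smoothness of the gain-loss function is needed.
\end{abstract}

\section{Introduction}

In prospect theory \cite{kt}, an outcome is judged by how it compares with a reference point.
K\H{o}szegi and Rabin \cite{kr} let the agent's own plan determine that reference point. A plan is a
\emph{personal equilibrium} if it is optimal when outcomes are compared with an independent copy
of its own outcome. The best among such plans are the \emph{preferred} personal equilibria.

Since this definition is circular, existence needs a proof. An abstract fixed point treatment, for
convex and compact sets of lotteries, is due to K\H{o}szegi \cite{k}, but the laws attainable by
trading need not form a convex set. Guasoni and Meireles-Rodrigues described the equilibria of
one-step models \cite{gm1} and of complete markets \cite{gm2}, for piecewise linear gain-loss
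functions.

For multistep, possibly incomplete markets, existence was established by Carassus and R\'asonyi
\cite[Theorem 2.14]{cr}. Theirs is the only earlier proof that we know of. It applies Schauder's
theorem to a set of strategies. To make this set compact, H\"older estimates and bounds on two
derivatives of the value functions are carried through a dynamic programming recursion. Continuity
of the best response is then deduced from the stability theorem of \cite{cr07}.

We apply Schauder's theorem to a set of \emph{utility functions} instead. A reference point affects
the investor only through one function of a real variable, her satisfaction averaged over that
reference point. A stopping argument confines wealth to a fixed compact interval
(Lemma \ref{stop}). On this interval the averaged functions share a Lipschitz constant, which gives
compactness. They are also strongly concave, which gives continuity (Lemma \ref{stab}). Preferred
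equilibria exist because the fixed points form a compact set. No regularity of strategies is used
and, unlike \cite{cr}, we do not show that equilibrium strategies are H\"older continuous.

Both lemmas have precedents. Replacing an excessive position by zero is a familiar device in
one-step problems, see \cite[Lemma 2.2]{r}, which follows \cite{rs}. A run of adverse price moves
is used to control strategies in \cite[Lemmas 4.1 and 4.2]{r}, which follow \cite{cr15}. Deducing
stability of maximizers from strong concavity is standard in optimization, see \cite{bs}, and a
one-step version of this occurs in the proof of \cite[Proposition 3.3]{cr}. None of these results is
invoked below.

The model and the results are stated in Section \ref{sec2} and proved in Section \ref{sec3}.
Section \ref{sec4} records the three textbook facts of functional analysis that we use.

\section{Model assumptions and results}\label{sec2}

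We fix a probability space $(\Omega,\cF,\PP)$, a horizon $T\geq 1$ and an initial capital
$x_0\in\R$. Sigma-algebras are completed, and almost surely equal random variables are identified.

\subsection{Hypotheses on the market}

\begin{assumption}\label{filtr}
The filtration is $\cF_t:=\sigma(\varepsilon_1,\ldots,\varepsilon_t)$, $0\leq t\leq T$, for
independent $\R^m$-valued random variables $\varepsilon_1,\ldots,\varepsilon_T$. The space also
carries a random variable $\hat\varepsilon$, uniform on $[0,1]$ and independent of $\cF_T$.
\end{assumption}

\begin{assumption}\label{price}
The price $S$ of the risky asset has increments
$\Delta S_t=f_t(\varepsilon_1,\ldots,\varepsilon_t)$, $1\leq t\leq T$, where the $f_t$ are Borel
functions. There are constants $C_f>0$ and $0<\alpha\leq 1$ such that $|f_t|\leq C_f$ and
\[
\PP[f_t(e,\varepsilon_t)\geq\alpha]\geq\alpha,\qquad \PP[f_t(e,\varepsilon_t)\leq-\alpha]\geq\alpha
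\]
for all $1\leq t\leq T$ and $e\in\R^{(t-1)\times m}$ (uniform absence of arbitrage).
\end{assumption}

Let $\Phi$ be the set of strategies $\phi=(\phi_1,\ldots,\phi_T)$, where $\phi_t$ is any real
$\cF_{t-1}$-measurable random variable. The final wealth of $\phi$ is
\[
W^\phi:=x_0+\sum_{t=1}^T\phi_t\Delta S_t .
\]
Since $\varepsilon_t$ is independent of $\cF_{t-1}$, each of the events $\{\Delta S_t\geq\alpha\}$
and $\{\Delta S_t\leq-\alpha\}$ has conditional probability at least $\alpha$ given $\cF_{t-1}$.
Distinguishing cases according to the sign of $\phi_t$, we get
\begin{equation}\label{loss}
\PP\bigl[\phi_t\Delta S_t\leq-\alpha|\phi_t|\,\big\vert\,\cF_{t-1}\bigr]\geq\alpha,
\qquad \phi\in\Phi,\ 1\leq t\leq T.
\end{equation}

Every probability law on a Euclidean space is a Borel image of the uniform law, see
\cite[Lemma 3.22]{kall}. We may thus fix a copy $(\hat\varepsilon_1,\ldots,\hat\varepsilon_T)$ of
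$(\varepsilon_1,\ldots,\varepsilon_T)$ that is a function of $\hat\varepsilon$. Writing
$W^\phi=w(\varepsilon_1,\ldots,\varepsilon_T)$ with $w$ Borel, the reference point generated by
$\phi$ is $B(\phi):=w(\hat\varepsilon_1,\ldots,\hat\varepsilon_T)$. It has the law of $W^\phi$ and
is independent of $\cF_T$.

\subsection{Hypotheses on the preferences}

\begin{assumption}\label{util}
The utility function $U:\R\to\R$ is non-decreasing, bounded from above and twice continuously
differentiable, with $U''<0$ everywhere.
\end{assumption}

\begin{assumption}\label{gl}
The gain-loss function $\nu:\R\to\R$ has the following properties.
\begin{enumerate}
\item It is concave, non-decreasing and Lipschitz with a constant $k>0$, and $\nu(0)=0$.
\item It is bounded from above by a constant $C_\nu$.
\end{enumerate}
\end{assumption}

As in \cite{kr}, wealth $x$ compared with a reference point $B$ yields the satisfaction
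\[
U(x,B):=U(x)+\nu\bigl(U(x)-U(B)\bigr).
\]
This is bounded from above, so the expectations below exist in $[-\infty,\infty)$.

\subsection{Personal equilibrium}

For $\phi\in\Phi$, set $u(\phi):=\sup_{\psi\in\Phi}\E[U(W^\psi,B(\phi))]$.

\begin{definition}\label{pe}
We call $\phi\in\Phi$ a \emph{personal equilibrium}, and write $\phi\in\Phi^\dagger$, if
\[
\E[U(W^\phi,B(\phi))]=u(\phi).
\]
We call $\phi\in\Phi^\dagger$ a \emph{preferred personal equilibrium}, and write
$\phi\in\Phi^\ddagger$, if it maximizes $u$ over $\Phi^\dagger$.
\end{definition}

\begin{theorem}\label{main}
Under Assumptions \ref{filtr}, \ref{price}, \ref{util} and \ref{gl}, both $\Phi^\dagger$ and
$\Phi^\ddagger$ are non-empty.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 2.14]{cr}. The strategies, the equilibria and the
conditions on $U$ are the same there. That paper assumes in addition that the $\varepsilon_t$ are
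bounded and that the $f_t$ are H\"older continuous. Its gain-loss function is twice continuously
differentiable and bounded from above, vanishes at $0$, and has a non-increasing derivative with
values in $(0,k_-]$. Hence Assumption \ref{gl} holds with $k=k_-$.
\end{remark}

Assumption \ref{gl} allows a kink at $0$. Its second part still excludes the function used in
\cite{gm1,gm2}, namely $\nu_0(x):=\min\{a_1x,a_2x\}$ with $0<a_2<a_1$. This case was left open in
\cite{cr}, and a small change in the proof covers it.

\begin{proposition}\label{ext}
Let Assumptions \ref{filtr}, \ref{price}, \ref{util} and the first part of Assumption \ref{gl} hold.
In Definition \ref{pe}, consider only those $\phi$ for which $\E[|U(W^\phi)|]<\infty$, the
competitors $\psi$ still ranging over all of $\Phi$. Then $\Phi^\dagger$ and $\Phi^\ddagger$ are
non-empty.
\end{proposition}

The integrability condition ensures that $u(\phi)$ is defined when $\nu$ is unbounded from above.

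\section{Proofs}\label{sec3}

Subtracting a constant from $U$ subtracts the same constant from $U(x,B)$, so we may assume that
$U\leq 0$. Being concave, non-decreasing and non-constant, $U$ tends to $-\infty$ at $-\infty$.
For $\phi\in\Phi$, define the averaged satisfaction
\[
g_\phi(x):=U(x)+\E\bigl[\nu\bigl(U(x)-U(W^\phi)\bigr)\bigr],\qquad x\in\R.
\]
The integrand is concave in $x$, at most $C_\nu$, and at least $\nu(U(x))\geq kU(x)$. Hence
$g_\phi-U$ is concave and
\begin{equation}\label{sandwich}
(1+k)U\leq g_\phi\leq U+C_\nu .
\end{equation}
As $B(\phi)$ has the law of $W^\phi$ and is independent of $\cF_T$, Fubini's theorem gives
\begin{equation}\label{fubini}
\E[U(W^\psi,B(\phi))]=\E[g_\phi(W^\psi)],\qquad \phi,\psi\in\Phi .
\end{equation}

\subsection{Reduction to bounded strategies}

Put $R_0:=|x_0|$. For $t=1,\ldots,T$ in turn, choose $M_t>0$ so large that
\begin{equation}\label{choice}
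C_\nu+\alpha^T\,U(R_{t-1}-\alpha M_t)<(1+k)\,U(-R_{t-1}),
\end{equation}
and put $R_t:=R_{t-1}+C_fM_t$. Let
\[
K:=\{\psi\in\Phi:\ |\psi_t|\leq M_t\mbox{ a.s. for all }1\leq t\leq T\},\qquad I:=[-R_T,R_T].
\]
Then $W^\psi\in I$ for every $\psi\in K$. The next lemma says that, whatever the reference point,
it is better to stop trading than to exceed these bounds.

\begin{lemma}\label{stop}
For each $\psi\in\Phi\setminus K$ there is $\bar\psi\in K$ such that
$\E[g_\phi(W^\psi)]<\E[g_\phi(W^{\bar\psi})]$ for all $\phi\in\Phi$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t$ with $|\psi_t|>M_t$, and $\tau:=\infty$ if there is none. Since
$\{\tau\leq t\}\in\cF_{t-1}$, setting $\bar\psi_t:=\psi_t1_{\{t<\tau\}}$ defines an element of $K$.
On $\{\tau=\infty\}$ the two final wealths agree.

Let $t\leq T$ be such that $A:=\{\tau=t\}\in\cF_{t-1}$ has positive probability. There is at least
one such $t$, because $\psi\notin K$. Consider the event
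\[
D:=A\cap\{\psi_s\Delta S_s\leq-\alpha|\psi_s|\mbox{ for }s=t,\ldots,T\}.
\]
Conditioning successively on $\cF_{T-1},\ldots,\cF_{t-1}$ and using \eqref{loss}, we find that
$\PP[D]\geq\alpha^T\PP[A]$. On $A$ we have $|W^{\bar\psi}|\leq R_{t-1}$, and on $D$ we have
$W^\psi\leq W^{\bar\psi}-\alpha|\psi_t|\leq R_{t-1}-\alpha M_t$. As $U\leq 0$, it follows from
\eqref{sandwich} and \eqref{choice} that
\begin{align*}
\E[1_A\,g_\phi(W^\psi)]&\leq C_\nu\PP[A]+\E[1_D\,U(W^\psi)]
\leq\bigl(C_\nu+\alpha^T\,U(R_{t-1}-\alpha M_t)\bigr)\PP[A]\\
&<(1+k)\,U(-R_{t-1})\,\PP[A]\leq\E[1_A\,g_\phi(W^{\bar\psi})].
\end{align*}
Summing over these $t$ and adding the common, finite contribution of $\{\tau=\infty\}$ completes
the proof.
\end{proof}

\subsection{Stability of maximizers}

Let $C(I)$ be the Banach space of continuous real functions on $I$, with the supremum norm
$\|\cdot\|$. Set $L:=kU'(-R_T)$ and $\kappa:=\min_I(-U'')>0$, and define
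\[
G:=\bigl\{g\in C(I):\ (1+k)U\leq g\leq U+C_\nu,\ \ g-U\mbox{ is concave and $L$-Lipschitz}\bigr\}.
\]
This set is convex and closed, and it is compact by Theorem \ref{ascoli}. The expression
$\nu(U(x)-U(y))$ is $L$-Lipschitz on $I$ in either variable, for any real value of the other.
Therefore every $g_\phi$, restricted to $I$, belongs to $G$, and
\begin{equation}\label{lip}
\|g_\phi-g_\psi\|\leq L\,\E[|W^\phi-W^\psi|],\qquad\phi,\psi\in K.
\end{equation}
For $g\in G$, let $v(g):=\sup_{\psi\in K}\E[g(W^\psi)]$. Clearly $|v(g)-v(h)|\leq\|g-h\|$. An
element of $K$ that attains $v(g)$ is called a \emph{maximizer for $g$}.

\begin{lemma}\label{stab}
Each $g\in G$ has a maximizer. If $\phi$ is a maximizer for $g\in G$ and $\psi$ is a maximizer for
$h\in G$, then
\begin{equation}\label{holder}
\E[(W^\phi-W^\psi)^2]\leq\frac{8}{\kappa}\,\|g-h\|.
\end{equation}
\end{lemma}

\begin{proof}
The set $K$ contains $0$ and is closed, bounded and convex in $L^2(\Omega;\R^T)$. On it, the map
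$\psi\mapsto\E[g(W^\psi)]$ is concave. This map is also continuous, since $g$ is Lipschitz and
$|\Delta S_t|\leq C_f$. So it attains its supremum, by Theorem \ref{hilbert}.

Now write $X:=W^\phi$ and $Y:=W^\psi$. Since $(\phi+\psi)/2\in K$ and
$x\mapsto g(x)+\kappa x^2/2$ is concave on $I$,
\[
\E[g(X)]\geq\E\Bigl[g\Bigl(\frac{X+Y}{2}\Bigr)\Bigr]
\geq\frac{\E[g(X)]+\E[g(Y)]}{2}+\frac{\kappa}{8}\,\E[(X-Y)^2].
\]
Rearranging, and using that $\psi$ is a maximizer for $h$, we obtain
\[
\frac{\kappa}{4}\,\E[(X-Y)^2]\leq\E[g(X)-g(Y)]\leq\E[h(X)-h(Y)]+2\|g-h\|\leq 2\|g-h\|.
\qedhere
\]
\end{proof}

\subsection{The fixed point, and remaining proofs}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{fubini} and Lemma \ref{stop}, a strategy $\phi\in\Phi$ is a personal equilibrium if and
only if it lies in $K$ and is a maximizer for $g_\phi$. In that case $u(\phi)=v(g_\phi)$.

Define $F:G\to G$ by $F(g):=g_\phi$, where $\phi$ is any maximizer for $g$. The choice of $\phi$
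does not matter, by \eqref{holder} with $h=g$. By \eqref{lip}, the Cauchy--Schwarz inequality and
\eqref{holder},
\[
\|F(g)-F(h)\|\leq L\sqrt{8\|g-h\|/\kappa},
\]
so $F$ is continuous. The set $G^\dagger$ of its fixed points is therefore compact, and it is
non-empty by Theorem \ref{schauder}.

If $g\in G^\dagger$ and $\phi$ is a maximizer for $g$, then $g=F(g)=g_\phi$, so
$\phi\in\Phi^\dagger$. Conversely, if $\phi\in\Phi^\dagger$, then $F(g_\phi)=g_\phi$. Thus
$G^\dagger=\{g_\phi:\phi\in\Phi^\dagger\}$, and in particular $\Phi^\dagger\neq\emptyset$. Finally,
$u(\Phi^\dagger)=v(G^\dagger)$ is a non-empty compact subset of $\R$, because $v$ is continuous. It
has a largest element, so $\Phi^\ddagger\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ext}]
We keep the normalization $U\leq 0$. Let $\E[|U(W^\phi)|]<\infty$. Then $g_\phi$ and
$c_\phi:=\E[\nu(-U(W^\phi))]$ are finite. Moreover, $U(W^\psi,B(\phi))\leq k|U(B(\phi))|$, so
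$u(\phi)$ is defined and \eqref{fubini} holds for every $\psi\in\Phi$. Since
\[
kU(x)\leq\nu\bigl(U(x)-U(y)\bigr)-\nu\bigl(-U(y)\bigr)\leq 0,\qquad x,y\in\R,
\]
the function $\tilde g_\phi:=g_\phi-c_\phi$ satisfies \eqref{sandwich} with $0$ in place of $C_\nu$.
It ranks the competitors $\psi$ exactly as $g_\phi$ does.

Construct $K$ and $G$ with $0$ in place of $C_\nu$. All strategies in $K$ meet the integrability
condition. Lemma \ref{stop} applies to $\tilde g_\phi$, as its proof uses no property of $g_\phi$
other than \eqref{sandwich}, and Lemma \ref{stab} is unchanged. We again have $\tilde g_\phi\in G$.
For $\phi,\psi\in K$,
\begin{equation}\label{clip}
|c_\phi-c_\psi|\leq L\,\E[|W^\phi-W^\psi|],
\end{equation}
so \eqref{lip} holds for $\tilde g_\phi,\tilde g_\psi$ with the constant $2L$. The preceding proof,
with $F(g):=\tilde g_\phi$, now shows that $G^\dagger=\{\tilde g_\phi:\phi\in\Phi^\dagger\}$ is
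non-empty and compact.

For $g\in G$, put $c(g):=c_\phi$, where $\phi$ is any maximizer for $g$. By \eqref{clip} and
\eqref{holder}, $c$ is well defined and continuous. Each $\phi\in\Phi^\dagger$ is a maximizer for
$\tilde g_\phi$, and $u(\phi)=v(\tilde g_\phi)+c(\tilde g_\phi)$. Hence
$u(\Phi^\dagger)=(v+c)(G^\dagger)$ has a largest element.
\end{proof}

\section{Auxiliary results}\label{sec4}

We state the classical theorems used above in the form in which we need them. The first is a case
of the Arzel\`a--Ascoli theorem, see \cite[Theorem A5]{rudin}.

\begin{theorem}\label{ascoli}
Let $I$ be a compact interval. A closed and bounded subset of $C(I)$ whose elements have a common
Lipschitz constant is compact.
\end{theorem}

The second expresses the weak compactness of closed, bounded, convex sets in a Hilbert space, see
\cite[Corollary 3.23]{brezis}.

\begin{theorem}\label{hilbert}
A continuous concave real function on a non-empty, closed, bounded, convex subset of a Hilbert
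space attains its supremum.
\end{theorem}

The third is Schauder's theorem, see \cite[Theorem 5.28]{rudin}.

\begin{theorem}\label{schauder}
A continuous map of a non-empty, compact, convex subset of a Banach space into itself has a fixed
point.
\end{theorem}

\end{document}
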